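# Limits of Efficient Sampling: The Unbiased Walk Is the Only Fast Monotone Flip Rule for 2-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk strategies solve 2-CNF formulas quickly but sample their solutions unevenly. We ask how far the walk can be modified before its speed is lost. We first study rules that flip a variable with probability proportional to a fixed function of its make and break counts, nondecreasing in the first and nonincreasing in the second. Every such rule other than the unbiased walk needs exponential time on some uniquely satisfiable 2-CNF formulas, in which clauses may be repeated. We then turn to the hybrid sampler of Wei, Erenrich and Selman at a fixed temperature. Even without repeated clauses, any constant fraction of Metropolis steps makes it exponential on 2-SAT. With unbiased walk steps, its worst-case expected time to reach a solution of an $N$-variable formula is polynomial exactly when that fraction is $O(\log N/N)$.

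## Introduction

A local search procedure that samples satisfying assignments has two jobs: it must reach solutions, and it must spread its visits among them. Wei, Erenrich and Selman (2004) showed that the two standard procedures can each fail at one job on 2-CNF formulas. Simulated annealing (SA) at a fixed temperature can take exponential time to reach a solution. The unbiased random walk reaches one in $O(N^2)$ expected flips (Papadimitriou 1991), but it can miss a particular solution with overwhelming probability. They therefore proposed a hybrid of the two, now known as SampleSAT, and left its rigorous analysis open.

Many other rules lie between these procedures. One can add a little noise, favor flips that break few clauses, or let unconstrained variables drift. It is natural to hope that some such rule keeps the walk's polynomial guarantee and improves its sampling.

We show that no monotone rule based on make and break counts does so. In this class, the unbiased walk is the *only* rule that solves 2-SAT, with repeated clauses allowed, in subexponential time. Changing a single value of its weight function, by however little, is fatal if the result stays in the class. Thus the two counterexamples of Wei et al. are the two halves of a dichotomy. The failure they found for the walk is the one exceptional case, and the failure they found for SA occurs for every other rule in the class. We also prove a separate lower bound for their hybrid, with a matching upper bound when its walk steps are unbiased.

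The closest work on the hybrid is by Ermon, Gomes and Selman (2012). They observed that its stationary distribution can be arbitrarily biased, and demonstrated bias experimentally on formulas with energy barriers. Lower bounds on running time are known for particular local search procedures (Hirsch 2000), including an evolutionary algorithm on 2-CNF formulas (Sutton 2016). For the unbiased walk they are known on longer clauses (Coja-Oghlan, Haqshenas & Hetterich 2016; Gao, He & Jiang 2026), whereas on random 2-SAT the walk takes linear time (Berenbrink et al. 2024). We know of no earlier result that determines which rules share Papadimitriou's guarantee.

## Flip Rules

A 2-CNF formula is a list of clauses, each with two literals on distinct variables. Repetitions are allowed and counted. We write $x\to y$ for $\neg x\vee y$. The *make* count of a variable is the number of violated clauses containing it. Its *break* count is the number of satisfied clauses that flipping it would violate.

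A *flip rule* is a function $f:\{0,1,2,\dots\}^2\to[0,\infty)$. The $f$-walk starts from a uniformly random assignment. At each step it flips one variable, chosen with probability proportional to $f(\text{make},\text{break})$. It halts if all weights are zero. The rule is *monotone* if $f(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$.

Table 1 gives examples. Rejected proposals are not counted as flips, which only strengthens a lower bound. Nonnegative combinations and products of monotone rules are again monotone.

**Table 1: Some monotone flip rules.**

| Procedure | $f(a,b)$ |
|---|---|
| Unbiased random walk | $a$ |
| SA at temperature $T$ | $\min(1,e^{(a-b)/T})$ |
| Gibbs sampling | $1/(1+e^{(b-a)/T})$ |
| Focused Metropolis search (Seitz, Alava & Orponen 2005) | $a\min(1,e^{(a-b)/T})$ |
| Walk with a mild penalty for breaks | $a(1+b)^{-\varepsilon}$ |

Papadimitriou's argument rests on one observation: a flip in a violated clause moves toward a fixed solution with probability at least $1/2$. On implication clauses this probability can be exactly $1/2$, so the argument has no slack. Our task is to turn every departure from the unbiased walk into a persistent drift away from the solution.

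## Lower bound results

Call $f$ *slow* if there is a $c>0$ such that the following holds for infinitely many $N$. Some 2-CNF formula with $N$ variables and $O(N^2)$ clauses has exactly one solution, and the $f$-walk visits it within $e^{cN}$ flips with probability at most $e^{-cN}$. Because this probability is exponentially small, restarts do not help a slow rule.

**Theorem 1** *A monotone flip rule is slow unless $f(a,b)=\lambda a$ for all $a,b$ and some constant $\lambda>0$.*

The exceptional rule is the unbiased walk, which halts at the first solution it meets. So every monotone rule that can move from one solution to another is slow.

Theorem 2 of Wei et al. gives formulas with three solutions, one of which the unbiased walk reaches with exponentially small probability. Together the two theorems cover all monotone rules.

**Corollary** *For every monotone flip rule there are a $c>0$ and arbitrarily large 2-CNF formulas with at most three solutions, one of which is visited within $e^{cN}$ flips with probability at most $e^{-cN}$.*

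The solutions of such formulas can be listed in polynomial time, so the obstacle lies in the rules and not in the sampling problem.

## Interleaving steps: Hybrid strategy

The hybrid of Wei et al. is not a flip rule, so we treat it directly. It starts from a uniformly random assignment and takes two kinds of steps.

With probability $q=1-p$ it takes a Metropolis step at temperature $T$ on a uniformly random variable. With probability $p$ it takes a walk step: it picks a uniformly random violated clause, if there is one, and flips one of its variables.

We say that the walk steps have *bias* $\gamma\in[0,1/2]$ if, whenever the two break counts differ, the variable with the smaller count is flipped with probability at least $1/2+\gamma$. Unbiased steps have bias $0$. WalkSAT with noise $\xi$ (Selman, Kautz & Cohen 1994) has bias $(1-\xi)/2$.

Split $N$ variables into a set $X$ of size $n=\lfloor N/5\rfloor$ and its complement $Z$. Let $H$ contain, once each, all implications within $X$, all implications within $Z$, and all implications from $X$ to $Z$. This formula has three solutions. Adding one clause $x_1\vee x_2$ on $X$ gives a formula $H'$ whose only solution is the all-true assignment.

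**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for every fixed $T\ge0$, all sufficiently large $N$, and all $p$ and $\gamma$. On either $H$ or $H'$, the hybrid visits the all-true assignment within $S$ steps with probability at most*
$$C(S+1)\,e^{-c(q+\gamma)N}.$$

This includes the setting $p=0.5$, $T=0.1$ used by Wei et al. It also includes WalkSAT alone with any fixed noise below $1$. For unbiased walk steps, the exponent has the right order.

**Theorem 3** *With unbiased walk steps and $p\ge1/2$, the hybrid reaches a solution of any satisfiable 2-CNF formula in at most $4N^2e^{4qN}$ expected steps.*

Hence, at fixed temperature and with unbiased walk steps, the worst-case expected time is polynomial if and only if $q=O(\log N/N)$.

## Analysis

Until the proof of Theorem 1 is complete, **we assume that $f$ is monotone and not slow**. A sequence of test formulas will force $f(a,b)=\lambda a$.

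We use three standard tools: the monotone coupling of spin systems (Liggett 1985), the restart argument from oriented percolation (Durrett 1984), and the electrical description of birth-and-death chains (Doyle & Snell 1984). That perturbing a neutral dynamics can create drift is familiar from the voter model (Cox, Durrett & Perkins 2013).

### Continuous time

Let every variable flip at rate $f(\text{make},\text{break})$. The resulting sequence of flips is the $f$-walk. To contradict our assumption, it suffices to give uniquely satisfiable formulas for which
$$\Pr[\text{solution visited by time }t]\le(1+t)e^{-\Omega(N)},\tag{1}$$
and for which the total rate at every non-solution is at least a constant $r_0>0$. Indeed, $S$ flips from non-solutions take expected time at most $S/r_0$. By Markov's inequality, the probability of success within $S$ flips is at most $(1+t)e^{-\Omega(N)}+S/(r_0t)$. Now take $S=e^{cN}$ and $t=S^2$ with $c$ small. Whenever we use (1), the rate condition holds because variables with positive make count have rates bounded below.

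One way to obtain (1) is through a *potential*. This is a function $V\ge0$ that equals $1$ at the solution, and whose initial expectation and drift are both at most $e^{-\Omega(N)}$. Here the drift $DV$ is the expected rate of change of $V$. If $DV\le\delta$ everywhere, then $V-\delta t$ is a supermartingale, which gives (1).

An *anchor* consists of the clauses $u\vee w$, $u\to w$ and $w\to u$. Its only solution is $u=w=1$.

**Lemma 1** *$f(0,b)=0$ for all $b\ge1$, and $f(a,b)>0$ for all $a\ge1$, $b\ge0$.*

If the first claim fails, then $f(0,1)>0$. Take $n$ disjoint anchors, and let $k$ count the unsatisfied ones. A satisfied anchor is broken at rate $2f(0,1)$. An unsatisfied one is repaired at rate at most $f(1,0)$. For $V=2^{-k}$,
$$DV\le V\,\big(kf(1,0)-(n-k)f(0,1)\big).$$
This is nonpositive for $k\le\varepsilon n$ with $\varepsilon$ small, and exponentially small otherwise. The initial expectation is $(5/8)^n$. So $V$ is a potential, a contradiction.

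If the second claim fails, then $f(1,b)=0$ for some $b\ge1$. Take an anchor and, for each $i\le n$, the clauses $u\to x_i$, $y_i\to x_i$ and $b$ copies of $x_i\to y_i$. A pair that starts at $x_i=y_i=0$ never moves. Such a pair exists with probability $1-(3/4)^n$, so $f$ is slow. ∎

### Chains of cells

A *cell* is a finite set $K$ of variables, one of them called the *exit*, together with a list of implications. Each implication has its conclusion in $K$ and its premise in $K\cup\{\ell\}$, where $\ell$ stands for the exit of the preceding cell. We require that every variable of $K$ be reachable from $\ell$, and be the premise of some implication of the cell.

A *chain* consists of an anchor and copies $K_1,\dots,K_n$ of a cell, with $u$ serving as $\ell$ for $K_1$. Its only solution is all-true. By Lemma 1, an all-zero cell stays all-zero as long as the preceding exit is $0$.

A *trial* runs the dynamics on two consecutive cells. The exit before them is held at $1$, and the cell after them is held at $0$. The first cell starts all-one and the second all-zero. The trial ends in a *retreat* when both cells are all-zero, and in an *advance* when the second exit becomes $1$. It ends almost surely, since Lemma 1 makes an advance reachable from every state.

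**Lemma 2** *For every cell, the probability of a retreat is at most $1/2$.*

Suppose this probability is $\beta>1/2$, and put $\theta=(1-\beta)/\beta<1$. We prove (1) for the chain.

For a cell variable $v$, let $I$ count the implications into $v$ with true premise. Let $O$ count those out of $v$ with false conclusion. Then $v$ rises at rate $f(I,O)$ and falls at rate $f(O,I)$.

Give each variable an up clock and a down clock. These are independent Poisson processes of a rate $\Lambda$ exceeding all flip rates, with uniform marks in $[0,\Lambda]$. An up ring sets $v=1$ if its mark is below $f(I,O)$. A down ring sets $v=0$ if its mark is below $f(O,I)$. Since $f$ is monotone, processes driven by the same clocks preserve the coordinatewise order.

Call $i$ a *seed* if $K_{i-1}$ and $K_i$ are initially all-zero. For a seed $i$, start a marker at $j=i-2$ at time $0$. When the marker is at $j$, run a fresh trial on $K_j,K_{j+1}$ with the clocks of those cells. Move the marker to $\max(j-1,1)$ after a retreat and to $j+1$ after an advance. It dies on reaching $i-1$.

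We claim that, at the start of each trial, the actual walk is zero on $K_{j+1},\dots,K_i$. If so, then during the trial the actual walk lies below the trial process on $K_j\cup K_{j+1}$. It therefore remains zero on $K_{j+2},\dots,K_i$. Either outcome restores the claim for the next trial. In particular, the solution is not visited while the marker lives.

The marker is a random walk that steps left with probability $\beta$. We now find a marker that reaches position $1$.

Begin with $i=n$. An *attempt* inspects whether $i$ is a seed and, if so, follows its marker. It succeeds if the marker reaches $1$ before dying. A failed attempt has inspected only initial values and clocks in some block $K_m,\dots,K_i$, and we say that it costs $i-m+1$. The next attempt takes $i=m-1$ and so uses fresh randomness. We continue while $i\ge n/2$.

Let $h_d$ be the probability of failing at cost $d$ when the marker runs on an unbounded line. By gambler's ruin,
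$$h_d\le\theta^{d-2},\qquad \sum_d h_d\le1-4^{-|K|}(1-\theta)<1.$$
Hence $\sum_d h_dz^d\le1$ for some $z>1$. If all attempts fail, their total cost exceeds $n/2$. This has probability at most $z^{-n/2}$.

Finally, fix $i\ge n/2$. Each trial at position $1$ starts an excursion that reaches $i-1$ with probability at most $\theta^{i-2}$. Each trial uses a clock ring, so the expected number begun by time $t$ is $O(1+nt)$. A union bound over $i$ gives
$$\Pr[\text{solution visited by time }t]\le z^{-n/2}+O\big(n(1+nt)\big)\,\theta^{n/2-2},$$
which is (1). ∎

### The form of the rule

Define
$$g(0)=0,\qquad g(a)=\frac{f(a,1)}{f(1,a)},\qquad s(a,b)=\frac{f(a,b)}{g(a)}\qquad(a\ge1,\ b\ge0).$$
Then $g$ is nondecreasing, $g(1)=1$, and $s$ is nonincreasing in $b$.

**Lemma 3** *$s(a,b)=s(b,a)$ for all $a,b\ge1$.*

Take the cell $\ell\to v_1\to v_2\to v_3$, with multiplicities $1,a,b$ and exit $v_3$. Add one copy of $v_3\to v_2$.

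By Lemma 1, the trial always consists of a run of ones followed by a run of zeros. Suppose the boundary lies on an implication of multiplicity $m_t$. It moves right at rate $f(m_t,m_{t+1})$ and left at rate $f(m_t,m_{t-1})$. The trial ends when the boundary has moved one period in either direction. Gambler's ruin gives retreat probability $Q/(1+Q)$, where
$$Q=\frac{f(1,b)\,f(a,1)\,f(b,a)}{f(1,a)\,f(a,b)\,f(b,1)}=\frac{s(b,a)}{s(a,b)}.$$
Lemma 2 gives $Q\le1$. Exchanging $a$ and $b$ gives equality. ∎

Thus $s$ is nonincreasing in both arguments when they are positive. Let $s_*=\inf s=\lim_{M\to\infty}s(M,M)$.

**Lemma 4** *$s_*>0$.*

Suppose $s_*=0$. We build a cell that acts as a ratchet.

There is a sequence of pairs $(a,d)$ along which $s(a,d+1)\to0$ while $f(1,a)$ stays bounded below. If $f(1,d)\to0$, take $a=1$ and $d\to\infty$. Otherwise take $a=d\to\infty$. The cell has exit $z$ and implications
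$$\ell\to v,\quad v\to x\ (a\text{ copies}),\quad x\to y\ (d\text{ copies}),\quad x\to z,\quad y\to z,\quad z\to y.$$

Use primes for the second cell of the trial. Consider the modified process in which $x'$ is held at $0$, so that $y'$ and $z'$ also stay at $0$. Here $v'$ rises at rate at most $f(1,a)$ and falls at rate at least $f(a,1)$. At any time, therefore, $\Pr[v'=1]\le1/g(a)$. The suppressed flip of $x'$ has rate $f(a,d+1)$ when $v'=1$, and rate $0$ otherwise. So the trial departs from the modified process by time $t$ with probability at most $t\,s(a,d+1)$.

Now start the modified process from its top state $v=x=y=z=v'=1$. Consider the following five downward flips, in order.

| Flip | Its rate | All competing flips |
|---|---|---|
| $v'$ | $f(a,1)$ | none |
| $z$ | $f(1,2)$ | $v'$ at $f(1,a)$ |
| $x$ | $f(1,a)$ | $y$ at $f(1,d)$, $z$ at $f(2,1)$ |
| $v$ | $f(a,1)$ | $x$ at $f(a,1)$, $y$ at $f(1,0)$, $z$ at $f(1,1)$ |
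| $y$ | $f(1,0)$ | $v$ at $f(1,a)$, $z$ at $f(1,1)$ |

Each desired flip has rate bounded below. Each competitor has rate at most $f(2,0)$ or equal to the desired rate. So the all-zero state is reached within unit time with probability at least some $\delta>0$ that is independent of $(a,d)$. By the monotone coupling, the same holds from every state.

For integer $t$, the retreat probability is therefore at least
$$1-(1-\delta)^t-t\,s(a,d+1).$$
Choosing first $t$ and then $(a,d)$ makes this exceed $1/2$, contrary to Lemma 2. ∎

**Lemma 5** *$g(a)\to\infty$.*

Otherwise there is a constant $C$ with $f(a,b)\le C$ whenever $b\ge1$. Also $f(a,b)\ge s_*$ whenever $a\ge1$.

Take all implications among $x_1,\dots,x_n$, together with $x_1\vee x_2$. Let $k$ count the false variables, and put $V=\min(1,2^{1-k})$. For $k\le1$ we have $DV\le0$. For $k\ge2$, true variables have positive make count and false variables have positive break count, so
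$$DV\le V\big(Ck-s_*(n-k)/2\big).$$
This is nonpositive for $k\le\varepsilon n$ and exponentially small otherwise. The initial expectation is at most $2(3/4)^n$. So $V$ is a potential, a contradiction. ∎

### A conservation law

A *gadget* is a finite list of implications with two terminals: $\ell$, which occurs only as a premise, and $r$, which occurs only as a conclusion. Every internal variable must lie on a directed path from $\ell$ to $r$.

Hold $\ell=1$ and $r=0$, and run the dynamics on the internal variables. The all-zero state is reachable from every state, so there is a unique stationary distribution $\pi$. Let $O$ count the violated implications with premise $\ell$. Let $I$ count those with conclusion $r$.

**Lemma 6** *For every gadget, $\mathbb E_\pi\,g(O)=\mathbb E_\pi\,g(I)$.*

Reversing all implications, exchanging the terminals and complementing all values interchanges $O$ and $I$. So it is enough to rule out $\mathbb E_\pi g(O)>\mathbb E_\pi g(I)$. Suppose this inequality holds.

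Form a cell by following the gadget with a *wire* $w_1,\dots,w_L$, where $L\ge3$, $w_1=r$, and $w_L$ is the exit. The wire has $M$ copies of each $w_i\to w_{i+1}$ and one copy of each $w_{i+1}\to w_i$. We show that it acts as a single, very slow variable.

In a trial, each wire is always in a state $1^k0^{L-k}$. It is *at rest* when $k$ is $0$ or $L$. Let $I$ count the implications entering it from outside with true premise. Let $O$ count those leaving it with false conclusion. The rates of change of $k$ are:

- $f(I,M)$ from $0$ to $1$, and $f(M,I)$ from $1$ to $0$;
- $f(O,M)$ from $L$ to $L-1$, and $f(M,O)$ from $L-1$ to $L$;
- $f(M,M)$ for every other move to $k\pm1$.

Write $\rho=1/s$. For fixed $I$ and $O$, the interior of this birth-and-death chain has successive resistances $\rho(M,I),\rho(M,M),\dots,\rho(M,M),\rho(M,O)$. Each interior rate is $g(M)$ divided by the corresponding resistance. The total resistance $R$ satisfies
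$$(L-2)\,\rho(M,M)\le R\le L/s_*.$$

An excursion from $0$ reaches $L$ with probability $\rho(M,I)/R$. By Lemma 3, such excursions begin at rate $f(I,M)=g(I)/\rho(M,I)$; both sides vanish when $I=0$. So crossings from $0$ to $L$ begin at rate $g(I)/R$. Likewise, crossings from $L$ to $0$ begin at rate $g(O)/R$.

First let $M\to\infty$ with $L$ fixed. Pass to a subsequence along which the relevant rates and resistances converge. An excursion has expected duration at most $LR/g(M)$, which tends to $0$ by Lemmas 4 and 5. The rates of gadget variables and of resting wires are bounded independently of $M$. Hence an excursion ends before anything else flips, with probability tending to $1$.

Observed when both wires are at rest, the trial therefore converges to a process in which each wire is one variable. This variable rises at rate $g(I)/R$ and falls at rate $g(O)/R$, where now $(L-2)/s_*\le R\le L/s_*$. Summing over finite paths shows that the retreat probability is asymptotically at least that of this limit process.

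Next let $L\to\infty$. Until a wire flips, the first gadget is frozen at all-one, and the second runs with its terminals at $1$ and $0$. The wires flip at rates
$$(1+O(1/L))\,\frac{s_*\,g(O)}L\qquad\text{and}\qquad(1+O(1/L))\,\frac{s_*\,g(I)}L.$$
By the ergodic theorem for the second gadget, the probability that the first wire flips first tends to
$$\frac{\mathbb E_\pi g(O)}{\mathbb E_\pi g(O)+\mathbb E_\pi g(I)}>\frac12.$$

Both wires are then $0$. While they remain so, the two gadgets form a finite chain that does not depend on $L$. Its all-zero state is reachable from every state. So it reaches that state before either wire flips again, with probability tending to $1$. This is a retreat. Suitable $L$ and $M$ therefore contradict Lemma 2. ∎

### Two gadgets

**Lemma 7** *There is a $\lambda>0$ with $f(a,b)=\lambda a$ for all $(a,b)\ne(0,0)$.*

The first gadget has $a$ copies of $\ell\to x$, one of $x\to r$, and one of $\ell\to r$. Its stationary odds of $x=1$ are $f(a,1)/f(1,a)=g(a)$. The pair $(O,I)$ equals $(a+1,1)$ when $x=0$, and $(1,2)$ when $x=1$. Lemma 6 gives $g(a+1)+g(a)=1+g(a)g(2)$, that is,
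$$g(a+1)=1+\kappa\,g(a),\qquad\kappa=g(2)-1.\tag{2}$$
Since $g$ is unbounded, $\kappa\ge1$.

The second gadget has, for $b,d\ge1$, the implications
$$\ell\to x,\qquad x\to y\ (d\text{ copies}),\qquad y\to r\ (b\text{ copies}),\qquad x\to r.$$
The states of $xy$ form the cycle $00,10,11,01$. In stationarity, the same net flow $J$ crosses each edge of the cycle. The move from $00$ to $01$ has rate $f(0,b)=0$, so $J=f(b,0)\pi_{01}>0$. Using Lemma 3, the four flow equations are
$$\begin{aligned}
J\rho(1,d+1)&=\pi_{00}-g(d+1)\pi_{10},& J\rho(b,d)&=g(d)\pi_{10}-g(b)\pi_{11},\\
J\rho(1,1)&=\pi_{11}-\pi_{01},& J\rho(b,0)&=g(b)\pi_{01}.
\end{aligned}$$

Lemma 6 states that
$$0=\pi_{00}+\pi_{01}-\pi_{10}-g(b+1)\pi_{11}-g(b)\pi_{01}.$$
Substituting (2) and the flow equations turns this into
$$0=J\Big(\big[\rho(1,d+1)-\rho(1,1)\big]+\big[\kappa\rho(b,d)-\rho(b,0)\big]\Big).$$

Both brackets are nonnegative, because $\rho$ is nondecreasing in its second argument and $\kappa\ge1$. So both vanish. This forces $\kappa=1$ and $\rho(b,d)=\rho(b,0)$ for all $b,d\ge1$.

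By (2), $g(a)=a$. By symmetry, $\rho(b,0)=\rho(b,1)=\rho(1,b)=\rho(1,0)$, so $s$ is constant. Lemma 1 supplies the values with $a=0$. ∎

Only $f(0,0)$ remains. Rescale so that $\lambda=1$, and suppose $f(0,0)=\nu>0$. We use a variant of the formula with which Wei et al. defeated SA: an anchor together with $u\to z_i$ for $i\le n$.

Let $k$ count the false $z_i$. Put $V=(2/3)^k$ if $u=1$, and $V=\frac12(2/3)^k$ if $u=0$.

When $u=1$, the count $k$ falls at rate $k$ and cannot rise, while $u$ falls at rate at least $k$. Hence $DV\le V(k/2-k/2)=0$. When $u=0$, it rises at rate $1$ and every $z_i$ flips at rate $\nu$. Hence
$$DV=V\Big(1+\nu\Big(\frac k2-\frac{n-k}3\Big)\Big).$$
For large $n$, this is negative when $k\le n/4$ and exponentially small otherwise. The initial expectation is at most $(5/6)^n$. So $V$ is a potential, a contradiction. Thus $f(0,0)=0$, and Theorem 1 is proved. ∎

### The hybrid

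We now prove Theorem 2. We may assume $q+\gamma\ge1/n$, since otherwise the bound is trivial for a suitable $C$.

Let $k$ count the true variables in $X$, and let $m$ count the false variables in $Z$. In $H$ the counts are as follows, and the extra clause of $H'$ changes each by at most $1$.

| Variable | Make | Break |
|---|---|---|
| true, in $X$ | $n-k+m$ | $k-1$ |
| false, in $X$ | $k$ | $n-k-1+m$ |
| false, in $Z$ | not needed | $m-1$ |

There are $k(n-k)$ violated implications within $X$, $km$ from $X$ to $Z$, and $m(|Z|-m)$ within $Z$.

The run has two phases. The first pushes $k$ below $n/2$. Fix a small absolute constant $\varepsilon>0$. Except with probability $e^{-\Omega(n)}$, the initial values of $k$ and $m$ are within $\varepsilon n/100$ of $n/2$ and $2n$. For the first $\lfloor\varepsilon n\rfloor$ steps, they then stay within $2\varepsilon n$ of these values.

During this time, a Metropolis step accepts every downward flip in $X$, and accepts an upward one with probability $o(1)$. Its expected change in $k$ is at most $-1/10+O(\varepsilon)+o(1)$.

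A walk step picks an implication from $X$ to $Z$ with probability $4/21+O(\varepsilon)$. It then lowers $k$ with probability at least $1/2$. Implications within $X$ contribute a nonpositive expected change, and the extra clause contributes $O(n^{-2})$.

Thus both kinds of step have expected change at most $-1/12$. Put $\delta=\varepsilon/30$. By Azuma's inequality, the phase ends with $k\le(1/2-2\delta)n$, except with probability $e^{-\Omega(n)}$.

In the second phase, $k$ must cross the window
$$(1/2-2\delta)n\le k\le(1/2-\delta)n.$$
Inside this window, whatever the value of $m$, true variables in $X$ have smaller break counts than false ones. Metropolis steps again accept all downward flips in $X$, and accept upward flips with probability $o(1)$.

Let $\alpha$ be the probability that a walk step picks an implication within $X$. The probabilities that $k$ falls and rises satisfy
$$P_-\ge \frac{p\alpha}2+\frac q{20},\qquad P_+\le p\alpha\Big(\frac12-\gamma+O(n^{-2})\Big)+o(1)\,q.$$
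Set $\theta=(q+\gamma)/50$. Since $e^\theta\le1+2\theta$ and $n^{-2}=o(\theta)$,
$$e^\theta P_+\le p\alpha\Big(\frac12-\gamma+2\theta\Big)+o(1)\,q\le\frac{p\alpha}2+\frac q{25}+o(1)\,q\le P_-.$$

So $V=e^{\theta(k-k_1)}$, with $k_1=\lfloor(1/2-\delta)n\rfloor$, does not increase in expectation inside the window. Below the window, its expected increase per step is $O(e^{-\theta\delta n})$. Its value at the start of the phase obeys the same bound. By optional stopping, $k$ reaches $k_1$ within $S$ further steps with probability $O\big((S+1)e^{-\theta\delta n}\big)$. Adding the failure probability of the first phase proves Theorem 2. ∎

Theorem 3 follows by adapting Papadimitriou's argument. Let $d$ be the Hamming distance to a fixed solution. At a non-solution, $d$ falls with probability at least $p/2$, and it never rises by more than $1$. Put
$$\sigma=\frac{2-p}p,\qquad t_i=\frac2p\sum_{j=0}^{N-i}\sigma^j,\qquad t_{N+1}=0.$$
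The expected change in $t_1+\dots+t_d$ is at most
$$-\frac p2\,t_d+\Big(1-\frac p2\Big)t_{d+1}=-1.$$
The expected number of steps is therefore at most $(2/p)N^2\sigma^N$. For $p\ge1/2$ we have $\sigma\le1+4q$, which gives the stated bound. ∎

## Conclusions

Among monotone make/break rules, polynomial time on 2-SAT with repeated clauses characterizes the unbiased random walk. Since that walk samples unevenly, no rule in the class samples all 2-CNF formulas well, even those with at most three solutions. Fixed-temperature interleaving does not escape the difficulty: with unbiased walk steps, the polynomial guarantee survives only a fraction $O(\log N/N)$ of Metropolis steps.

These are worst-case statements, and they are consistent with the good behavior that Wei et al. measured. Our proof of Theorem 1 uses both monotonicity and repeated clauses, and we do not know whether either restriction can be removed. Procedures with memory, such as those that adapt clause weights, are a natural next class to examine.
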